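\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\defeq}{\stackrel{\smash{\textnormal{\tiny def}}}{=}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of the Numerical Range Bounds\\ for Real Tensor Optimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnston and Pipes bounded a quadratic form on real product vectors by means of a numerical range, and identified their bound with the best member of a one-parameter family of eigenvalue bounds. We give a short, self-contained proof. Its one substantive step is to evaluate a real quadratic form at $\bu+i\bv$, and it needs no semidefinite programming duality, convexity of the numerical range, or eigenvalue perturbation. We also show that the multipartite version of the eigenvalue formula is true for up to five inequivalent partial transposes, but false in general for six or more.
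\end{abstract}

\section{Introduction}\label{sec:intro}

The partial transpose of a real matrix $B=\sum_j X_j\otimes Y_j\in M_m\otimes M_n$ is
\[
    B^\Gamma \defeq \sum_j X_j\otimes Y_j^T.
\]
Real product vectors cannot distinguish the quadratic form of $B$ from that of $B^\Gamma$. Johnston and Pipes \cite{JP23} used this to bound the form on such vectors in terms of the numerical range of $B+iB^\Gamma$, with applications to matrix subspaces, positive maps, and entanglement witnesses. Their main results \cite[Theorems~1 and~2]{JP23} are as follows:\footnote{Theorem numbers in \cite{JP23}, and all of our comments on that paper, refer to its arXiv version.}
\begin{itemize}
    \item The values of the form on real unit product vectors lie between the smallest and largest real $c$ for which $c(1+i)$ is in the numerical range of $B+iB^\Gamma$.

    \item For symmetric $B$, these two numbers are exactly the best bounds given by the extreme eigenvalues of the matrices $pB+(1-p)B^\Gamma$ with $p\in\R$.
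\end{itemize}

The first statement is immediate, and the difficulty lies in the second. In this note we derive it directly from the definition of the numerical range. The point is that the matrices are real while the vectors may be complex. Two real vectors can therefore be placed in the real and imaginary parts of a single vector, where their contributions to every form simply add.

The second statement belongs to the family of Finsler's lemma \cite{Fin37} and the S-lemma \cite{PT07}, so several proofs besides that of \cite{JP23} are available. The closest to ours, and the simplest that we know of, goes through a lemma of Krein and \v{S}mul'jan \cite{KS66} (see also \cite{Bog74,AI89,GMM22}). We borrow from it the idea of defining $p$ as an infimum. Our contribution is to notice that, in the present setting, the inequality on which that lemma rests needs none of the usual construction of null vectors.

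\subsection{Organization of Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the complete proofs of both main results, and Section~\ref{sec:comparison} compares them with earlier arguments. Section~\ref{sec:multi}, on which the main proofs do not depend, treats more than two tensor factors and corrects \cite[Theorem~7]{JP23}.

\section{Product Vectors and the Numerical Range}\label{sec:prelim}

We write $M_n$ for the real $n\times n$ matrices, and $A\succeq O$ when $A$ is real, symmetric, and positive semidefinite. For $B\in M_m\otimes M_n$, let $\mu_{\min}(B)$ and $\mu_{\max}(B)$ be the extreme values of $(\bv\otimes\bw)^TB(\bv\otimes\bw)$ over unit vectors $\bv\in\R^m$ and $\bw\in\R^n$. The identities
\begin{equation}\label{eq:pt}
    (B^\Gamma)^T=(B^T)^\Gamma,\qquad \tr(B^\Gamma)=\tr(B),\qquad (\bv\otimes\bw)^TB^\Gamma(\bv\otimes\bw)=(\bv\otimes\bw)^TB(\bv\otimes\bw)
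\end{equation}
are clear when $B=X\otimes Y$, and so hold for all $B$ by linearity.

The numerical range $W(A)$ of a complex square matrix $A$ consists of the numbers $\bx^*A\bx$, where $\bx$ is a complex unit vector. Following \cite{JP23}, we put
\[
    W^{1+i}(B)\defeq\big\{c\in\R : c(1+i)\in W(B+iB^\Gamma)\big\}.
\]
This set is compact because the unit sphere is, and it is non-empty by the last identity in~\eqref{eq:pt}. Its smallest and largest elements are denoted by $W^{1+i}_{\min}(B)$ and $W^{1+i}_{\max}(B)$.

Finally, if $A$ is real symmetric and $\bu,\bv$ are real vectors, then the cross terms $i\bu^TA\bv$ and $-i\bv^TA\bu$ cancel, giving the standard identity
\begin{equation}\label{eq:add}
    (\bu+i\bv)^*A(\bu+i\bv)=\bu^TA\bu+\bv^TA\bv.
\end{equation}

\section{Main Results}\label{sec:main}

The proof of the first result is the one in \cite{JP23}, and is included for completeness.

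\begin{theorem}[Johnston--Pipes]\label{thm:bound}
    Every $B\in M_m\otimes M_n$ satisfies
    \[
        W^{1+i}_{\min}(B)\leq\mu_{\min}(B)\leq\mu_{\max}(B)\leq W^{1+i}_{\max}(B).
    \]
\end{theorem}

\begin{proof}
    For a real unit product vector $\bx$, Equation~\eqref{eq:pt} gives $\bx^*(B+iB^\Gamma)\bx=(1+i)\,\bx^TB\bx$. Hence $\bx^TB\bx\in W^{1+i}(B)$.
\end{proof}

\begin{theorem}[Johnston--Pipes]\label{thm:main}
    Every symmetric $B\in M_m\otimes M_n$ satisfies
    \[
        W^{1+i}_{\min}(B)=\max_{p\in\R}\lambda_{\min}\big(pB+(1-p)B^\Gamma\big)
        \quad\text{and}\quad
        W^{1+i}_{\max}(B)=\min_{p\in\R}\lambda_{\max}\big(pB+(1-p)B^\Gamma\big).
    \]
    In particular, both extrema over $p$ are attained.
\end{theorem}

\begin{proof}
    The first formula is the second applied to $-B$. For the second, set
    \[
        c=W^{1+i}_{\max}(B),\qquad D=B-B^\Gamma,\qquad Q=cI-B^\Gamma,
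    \]
    so that $pB+(1-p)B^\Gamma=B^\Gamma+pD$. Since $B$ and $B^\Gamma$ are real symmetric, $c$ is the maximum of $\bx^*B^\Gamma\bx$ over complex unit vectors with $\bx^*D\bx=0$. A maximizer shows that $\lambda_{\max}(B^\Gamma+pD)\geq c$ for every $p$, and rescaling shows that
    \begin{equation}\label{eq:null}
        \bx^*Q\bx\geq0\quad\text{for all $\bx\in\C^{mn}$ with $\bx^*D\bx=0$}.
    \end{equation}
    It remains to find $p$ with $\lambda_{\max}(B^\Gamma+pD)\leq c$, that is, with $Q-pD\succeq O$.

    If $D=O$ then any $p$ works, by~\eqref{eq:null}. Otherwise $D$, being traceless, has eigenvalues of both signs, so there are real $\bu,\bv$ with $\bu^TD\bu=1$ and $\bv^TD\bv=-1$. For every such pair, \eqref{eq:add} shows that $\bx=\bu+i\bv$ has $\bx^*D\bx=0$, and therefore
    \begin{equation}\label{eq:key}
        \bu^TQ\bu+\bv^TQ\bv=\bx^*Q\bx\geq0.
    \end{equation}
    Thus $p=\inf_{\bu}\bu^TQ\bu$ is finite, and $-\bv^TQ\bv\leq p\leq\bu^TQ\bu$ for all such $\bu$ and $\bv$. This says that $\by^T(Q-pD)\by\geq0$ for every real $\by$ with $\by^TD\by=\pm1$. By~\eqref{eq:null} the same is true when $\by^TD\by=0$, so by rescaling it is true for all real $\by$.
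\end{proof}

\begin{remark}
    Each non-zero real vector $\by$ determines a line $p\mapsto\by^T(B^\Gamma+pD)\by/\|\by\|^2$, and the largest eigenvalue is the upper envelope of these lines. If $\bu$ and $\bv$ are as in the proof, then the rising line of $\bu$ meets the falling line of $\bv$ at a height that belongs to $W^{1+i}(B)$. The normalization of $\bu+i\bv$ is the vector that attains this height.
\end{remark}

\subsection{Comparison with Known Proofs}\label{sec:comparison}

The proof above uses only basic facts about eigenvalues of symmetric matrices, compactness of the unit sphere, and the existence of an infimum. We know of four other routes to Theorem~\ref{thm:main}.

\emph{Semidefinite programming.} In \cite{JP23} the theorem is deduced from its multipartite version. That is approached through the semidefinite Farkas lemma, a reduction to rank-one matrices, and a limit $\varepsilon\to0$. The reduction needs an argument beyond the one given there, since the eigenvectors of a matrix satisfying linear constraints need not satisfy those constraints individually. Theorem~\ref{thm:threshold} below shows that it cannot be justified in general.

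\emph{Convexity.} One can apply the Toeplitz--Hausdorff theorem to $W(B+iB^\Gamma)$, take a supporting line at $c(1+i)$, and show that this line can be chosen different from the diagonal. This parallels the classical proof of the S-lemma (see \cite{PT07}), and it requires both a convexity theorem and a separation theorem.

\emph{Eigenvalue perturbation.} One can show that $\lambda_{\max}(B^\Gamma+pD)$ has a minimizer, study the top eigenvectors on both sides of it, and combine them into a top eigenvector with $\bx^*D\bx=0$. Su, Lu, and Bai \cite[Theorem~6.3]{SLB19} do this for Hermitian pairs using analytic eigenvalue curves; see also the related lemma of Yuan \cite{Yua90}.

\emph{The Krein--\v{S}mul'jan lemma.} This lemma says that if a Hermitian form $Q$ is non-negative on the null vectors of an indefinite Hermitian form $D$, then $Q-pD$ is positive semidefinite for some real $p$. Its elementary proof ends as ours does, and its main work is to establish $Q(\bu)+Q(\bv)\geq0$ when $D(\bu)=1$ and $D(\bv)=-1$. That requires dealing with two cross terms. Over $\C$, one rotates $\bv$ by a phase chosen to remove the cross term of $D$, and then uses the two null vectors $\bu\pm\bv$ to eliminate the cross term of $Q$. Over $\R$, one solves the quadratic equation $D(\bu+t\bv)=0$ and takes a weighted sum of the inequalities at its two roots. In~\eqref{eq:key} this step disappears: there is one explicit vector, and neither form has a cross term. The saving comes from having real matrices and complex vectors, which is exactly the setting of Theorem~\ref{thm:main}. We do not claim a new proof of the lemma for general Hermitian forms.

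\section{Multipartite Generalization}\label{sec:multi}

Now let $B\in M_{n_1}\otimes\cdots\otimes M_{n_r}$. For $S\subseteq[r]=\{1,\ldots,r\}$, let $\Gamma_S$ be the linear map that transposes the factors indexed by $S$. Given a non-empty family $P=\{S_1,\ldots,S_k\}$ of subsets of $[r]$, write $A_j=\Gamma_{S_j}(B)$ and
\[
    W^{P,\bm{1}}(B)\defeq\big\{c\in\R : \bx^*A_1\bx=\cdots=\bx^*A_k\bx=c\ \text{ for some complex unit vector }\bx\big\}.
\]
As in Theorem~\ref{thm:bound}, this set contains $\bx^TB\bx$ for every real unit product vector $\bx$, which proves \cite[Theorem~6]{JP23}. For symmetric $B$, \cite[Theorem~7]{JP23} asserts that its largest element is
\begin{equation}\label{eq:multi}
    W^{P,\bm{1}}_{\max}(B)=\min\Big\{\lambda_{\max}\Big(\sum_{j=1}^kp_jA_j\Big) : p_j\in\R,\ \sum_{j=1}^kp_j=1\Big\},
\end{equation}
together with the formula for the smallest element that results from replacing $B$ by $-B$.

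From here on $B$ is symmetric. Complementary subsets then give the same partial transpose, so we may and do assume that no two members of $P$ are complementary. In particular, $k\leq2^{r-1}$. Call a real matrix $X$ \emph{feasible} if
\[
    X\succeq O,\qquad\tr(X)=1,\qquad\tr(A_1X)=\cdots=\tr(A_kX),
\]
and call $\tr(A_1X)$ its \emph{value}. The feasible set is compact and contains a multiple of $I$. Writing $X=\bu\bu^T+\bv\bv^T$ and using~\eqref{eq:add}, we see that $W^{P,\bm{1}}(B)$ is the set of values of feasible matrices \emph{of rank at most two}. Once this rank restriction is dropped, the proof of Theorem~\ref{thm:main} can be iterated. The result is an instance of semidefinite programming duality, and the iteration is the usual Hahn--Banach argument.

\begin{theorem}\label{thm:corrected}
    For every symmetric $B$ and every $P$, the minimum in~\eqref{eq:multi} is attained and equals the largest value of a feasible matrix.
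\end{theorem}

\begin{proof}
    Let $c$ be the largest value. Taking the trace against a maximizer gives $\lambda_{\max}(\sum_jp_jA_j)\geq c$ whenever $\sum_jp_j=1$. For the reverse inequality, define the traceless matrices $D_j=A_j-A_1$ and the cones
    \[
        K_j=\big\{X\succeq O : \tr(D_\ell X)=0\text{ for all }\ell\leq j\big\}.
    \]
    Say that $Q$ is non-negative on $K_j$ if $\tr(QX)\geq0$ for all $X\in K_j$.

    We claim that if $j\geq2$ and $Q$ is non-negative on $K_j$, then some $Q-p_jD_j$ is non-negative on $K_{j-1}$. If $K_{j-1}=K_j$, take $p_j=0$. Otherwise $\tr(D_jX)$ takes both signs on $K_{j-1}$, because $X$ can be replaced by $sI-X$ for large $s$. If $U,V\in K_{j-1}$ have $\tr(D_jU)=1$ and $\tr(D_jV)=-1$, then $U+V\in K_j$, so $-\tr(QV)\leq\tr(QU)$. As before, $p_j=\inf_U\tr(QU)$ proves the claim.

    Start with $cI-A_1$, which is non-negative on $K_k$, and apply the claim for $j=k,\ldots,2$. Since $K_1$ is the whole positive semidefinite cone, we obtain $cI-A_1-\sum_{j\geq2}p_jD_j\succeq O$. Now put $p_1=1-\sum_{j\geq2}p_j$.
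\end{proof}

Equation~\eqref{eq:multi} therefore holds exactly when the largest value is attained at a matrix of rank at most two. The next theorem determines the families $P$ for which this is guaranteed. Part~(a) uses the rank reduction argument of Barvinok \cite{Bar95} and Pataki \cite{Pat98}.

\begin{theorem}\label{thm:threshold}
    Let $P$ consist of $k\geq1$ subsets of $[r]$, no two of which are complementary.
    \begin{enumerate}
        \item[(a)] If $k\leq5$, and in particular if $r\leq3$, then~\eqref{eq:multi} holds for every symmetric $B$.
        \item[(b)] If $k\geq6$ and $n_1,\ldots,n_r\geq4$, then~\eqref{eq:multi} fails for some symmetric $B$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    (a) Among the feasible matrices of largest value, choose $X$ of least rank, and suppose that this rank is at least $3$. The symmetric matrices with range inside that of $X$ form a space of dimension at least $6>k$. Hence some $Z\neq O$ in that space satisfies the $k$ linear conditions $\tr(Z)=0$ and $\tr(A_1Z)=\cdots=\tr(A_kZ)$. The matrix $X+tZ$ is feasible for small $|t|$, so maximality forces $\tr(A_1Z)=0$. Since $Z$ has a negative eigenvalue, we can increase $t$ until $X+tZ$ first becomes singular on the range of $X$. This gives a maximizer of smaller rank, a contradiction.

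    (b) For $1\leq a\leq4$ let $\bff_a=\be_a\otimes\cdots\otimes\be_a$, where $\be_a$ is the $a$-th standard basis vector, and let $\Pi=\sum_a\bff_a\bff_a^T$. Choose $F_1,\ldots,F_k$ from the six matrices $\bff_a\bff_b^T+\bff_b\bff_a^T$ with $a<b$, using each at least once, and define the symmetric matrix
    \[
        B=-\sum_{\ell=1}^k\Gamma_{S_\ell}(F_\ell)-k(I-\Pi).
    \]
    Partial transposes fix the diagonal matrix $I-\Pi$, so, with $\triangle$ denoting symmetric difference,
    \[
        A_j=-F_j-R_j,\qquad\text{where}\qquad R_j=k(I-\Pi)+\sum_{\ell\neq j}\Gamma_{S_j\triangle S_\ell}(F_\ell).
    \]
    For $\ell\neq j$ the set $S_j\triangle S_\ell$ is neither empty nor $[r]$. Each term of the last sum therefore has the form $\bg\bh^T+\bh\bg^T$, where $\bg$ and $\bh$ are distinct standard basis vectors other than $\bff_1,\ldots,\bff_4$. Such a term has norm $1$ and is annihilated by $\Pi$, so $R_j\succeq O$ and $R_j\Pi=O$.

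    Suppose that $\bx^*A_j\bx>0$ for all $j$. Then $\bx^*F_j\bx<0$ for all $j$, so the four complex numbers $z_a=\bff_a^T\bx$ satisfy $\operatorname{Re}(\overline{z_a}z_b)<0$ whenever $a\neq b$. This is impossible, since among four non-zero vectors in a plane some two make an angle of at most $\pi/2$. The left side of~\eqref{eq:multi} is thus at most $0$.

    On the other hand, put $\bs=\bff_1+\cdots+\bff_4$ and $X=(4\Pi-\bs\bs^T)/12$. Then $X\succeq O$, $\tr(X)=1$, and $\tr(A_jX)=-\tr(F_jX)=1/6$ for every $j$. The right side of~\eqref{eq:multi} is thus at least $1/6$.
\end{proof}

For example, part~(b) applies to $M_4\otimes M_4\otimes M_4\otimes M_4$ with $P=\big\{\emptyset,\{1\},\{2\},\{3\},\{4\},\{1,2\}\big\}$. Both sides of~\eqref{eq:multi} are still upper bounds for the form on real unit product vectors; only their equality fails.

\end{document}
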